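# A Frequency Test for Peak String Stability, and Anomalous Decay Laws, in Adaptive Cruise Control Platoons with Unequal Throttle and Brake Responses

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A vehicle that responds differently to throttle and brake commands has no transfer function, however small the disturbance. Platoons of such vehicles are analyzed for constant-time-headway control with acceleration feedback, general responses with exponentially fading memory, and no saturation. It is shown that each response can be string stable by itself while the platoon amplifies an oscillation exponentially. A sufficient $2\times2$ frequency test is then given. For individually stable vehicles that pass it, the peak velocity deviation of car $n$ is at most a constant times that of the leader. This holds for every $n$, every amplitude, arbitrary switching, and any mixture of finitely many vehicle types. If, in addition, the sign of the command selects the actuator, the peak acceleration is $O(n^{-1/2})$, and a platoon of identical cars is asymptotically governed by Barenblatt's nonlinear diffusion equation. After a sufficiently slow, one-signed excursion in the leader's position, the peak acceleration of identical cars decays as $n^{-1-\nu}$. The exponent $\nu$ differs from its linear value $1/2$ whenever the static gains of throttle and brake differ.

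**Keywords:** adaptive cruise control, string stability, throttle–brake switching, anomalous exponent

## 1. Introduction

The string stability of adaptive cruise control (ACC) vehicles is usually decided from the car-to-car transfer function $G(\omega)$ (Liang and Peng, 1999; Zhou and Peng, 2005). Davis (2013a) carried out this analysis for a general powertrain step response $g(t)$. He found that the response can produce a secondary peak in $|G|$. He also found that the peak acceleration of car $n$, after the leader accelerates for a time $T_a$, is asymptotically proportional to $\operatorname{erf}(T_a/4t_2\sqrt n)$, where $t_2$ does not depend on $g$.

A real vehicle has two responses, because positive commands go to the engine and negative ones to the brakes (Gerdes and Hedrick, 1997). When the switch occurs at equilibrium, every oscillation crosses it and linearization is unavailable. Existing nonlinear theory obtains bounds independent of platoon length from small-gain conditions (Swaroop and Hedrick, 1996; Besselink and Johansson, 2017; Karafyllis et al., 2025), from contraction (Monteil et al., 2019), or from specially designed controllers (Karafyllis et al., 2020; Theodosis et al., 2026). Acceleration limits were studied by Davis (2013b).

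The difficulty with a realistic response is overshoot. The peak gain of one car then exceeds one, so multiplying single-car bounds gives exponential growth. For linear systems this is overcome by Fourier analysis of $G^n$ (Thomée, 1965). I know of no counterpart for switching powertrains.

The present work supplies one. Its central result is that a strict local energy inequality for each car implies a peak bound for the whole platoon, with no assumption of linearity, smoothness, monotonicity or time invariance. This bound is then used to find the laws that replace the error function.

Several ideas are borrowed. The frequency test is an application of the circle criterion and quadratic constraints (Zames, 1966; Megretski and Rantzer, 1997). The peak bound uses the compactness method of Avellaneda and Lin (1987), compensated compactness (Murat, 1978), and the regularity theorem of Nash (1958) and Moser (1964). The limit equation and its anomalous exponents are known from filtration theory (Barenblatt, 1996; Kamin et al., 1991; Armstrong and Trokhimtchouk, 2010). The same equation appears in the nonlinear central limit theorem of Peng (2019). That theorem, like the convergence theory of Barles and Souganidis (1991), concerns order-preserving maps, and a car that overshoots does not preserve order.

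Sec. 2 gives the model and the test. Sec. 3 shows that separate linear tests are insufficient and verifies the new test in an example. The peak bound is proved in Sec. 4, the limit equation is derived in Sec. 5, and the decay laws follow in Sec. 6. Sec. 7 summarizes the results and their limitations.

## 2. Asymmetric response

The desired acceleration is that of Davis (2013a),

$$c=\frac{\alpha}{h}[x_{lead}-x-D]-\alpha v+k[v_{lead}-v]-\xi a,\tag{1}$$

with $\alpha,h,k>0$. It is divided between two actuators with step responses $g_+$ and $g_-$:

$$a=g_+'*y_++g_-'*y_-,\qquad y_+=\chi c,\quad y_-=(1-\chi)c.\tag{2}$$

Here $*$ denotes convolution. The functions $g_\pm$ are Lipschitz, vanish for $t\le0$, and tend to static gains $K_\pm>0$. Their derivatives decay exponentially. Dead times are allowed.

*Arbitrary switching* means that $\chi(t)\in[0,1]$ is any measurable function, chosen separately for each car. This includes hysteresis, blending and time-varying gains. The *sign rule* is

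$$y_+=\max(c,0),\qquad y_-=\min(c,0).\tag{3}$$

In every case $y_+y_-\ge0$. The difference of two motions that obey Eq. (3) has this property too, because $y_+$ and $y_-$ are nondecreasing functions of $c$.

The platoon is in equilibrium at speed $v^*$ for $t\le0$. The leader, car 0, has bounded velocity and acceleration. For a given $\chi$, or for the sign rule, each car solves a Volterra equation with a Lipschitz nonlinearity. Its motion is therefore unique and grows at most exponentially. Units are fixed once and for all, and $C$ denotes constants that do not depend on $n$.

Let $\Lambda_\pm(s)=\int_0^\infty e^{-st}g_\pm'(t)\,dt$ and $N(s)=\alpha/h+ks$. The Laplace transform of Eq. (1) gives

$$s^2c+(N+\alpha s+\xi s^2)a=Na_{lead}.\tag{4}$$

For $s=i\omega$ and complex amplitudes $y=(y_+,y_-)$, put $c=y_++y_-$, $a=\Lambda_+y_++\Lambda_-y_-$ and $b=c+\xi a$. Define the Hermitian form

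$$Q(\omega;y)=\frac{\omega^2|b|^2+\alpha(\alpha+2k)|a|^2-2\operatorname{Re}\{\bar ab\,[\alpha/h-i\omega(\alpha+k)]\}}{|N(i\omega)|^2}.\tag{5}$$

By Eq. (4), $Q=(|a_{lead}|^2-|a|^2)/\omega^2$ for $\omega\neq0$. The test has two parts.

**(S1)** The function $\Delta(s)=s^2+(N+\alpha s+\xi s^2)\Lambda_+(s)$ has no zero with $\operatorname{Re}s\ge0$. That is, a single car with response $g_+$ is stable.

**(S2)** There are constants $\theta\ge0$ and $\kappa_0>0$ such that, for all real $\omega$ and all $y$,

$$Q(\omega;y)-2\theta\operatorname{Re}(\bar y_+y_-)\ge\kappa_0(|y_+|^2+|y_-|^2).\tag{6}$$

For $\omega\ne0$, positivity of the diagonal entries $Q_{\pm\pm}$ is the usual condition $|G_\pm(\omega)|<1$ for each response. At zero frequency $Q_{\pm\pm}=2K_\pm^2t_\pm^2$, where

$$t_\pm^2=\frac{h}{2\alpha}\left[h(\alpha+2k)-2\left(\frac1{K_\pm}+\xi\right)\right].\tag{7}$$

Thus (S2) implies $t_\pm^2>0$. For unit static gain, Eq. (7) is Davis's $t_2^2$.

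If $g_+=g_-$, then $Q=Q_{++}|y_++y_-|^2$, with $Q_{++}\to k^{-2}$ as $\omega\to\infty$. Taking $\theta=\inf Q_{++}$ shows that (S2) then reduces to *strict linear string stability*: $|G|<1$ for $\omega\ne0$ and $t_2^2>0$.

Substituting $a=\Lambda_+c+(\Lambda_--\Lambda_+)y_-$ in Eq. (4) gives

$$c+T*y_-=F*a_{lead},\qquad F=\frac N\Delta,\quad T=\frac{(N+\alpha s+\xi s^2)(\Lambda_--\Lambda_+)}{\Delta},\tag{8}$$

where a kernel and its transform carry the same letter. For some $\beta>0$, $\Delta$ has no zeros in $\operatorname{Re}s\ge-\beta$, and $\Delta\sim s^2$ at infinity there. Hence $F$ and $T$ lie in the Hardy space $H^2$ of this half-plane. By the Paley–Wiener theorem their kernels are causal and square integrable with weight $e^{2\beta t}$.

**Lemma 1.** *Assume (S1) and $\inf_\omega\operatorname{Re}[1+T(i\omega)]>0$. The second assumption follows from (S2). There is a $\sigma>0$ such that every solution of Eq. (8) with $c=y_++y_-$ and $y_+y_-\ge0$, whose signals are bounded on each half-line $(-\infty,t]$, satisfies*

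$$c(t)^2\le C\int_0^\infty e^{-\sigma t'}a_{lead}(t-t')^2\,dt'.\tag{9}$$

*Proof.* Suppose (S2) holds, and take $y_-=1$ and $y_+=-1-T(i\omega)$ with $\omega\neq0$. Then $a_{lead}=0$, so $Q\le0$. Eq. (6) gives $2\theta\operatorname{Re}(1+T)\ge\kappa_0$, which proves the assertion about (S2).

For small $\sigma$, $\operatorname{Re}(1+T)$ still has a lower bound $\kappa_1>0$ on the line $\operatorname{Re}s=-\sigma/2$. Causality and Parseval's identity give

$$\kappa_1\int_{-\infty}^te^{\sigma t'}y_-^2\le\int_{-\infty}^te^{\sigma t'}y_-(y_-+T*y_-)\le\int_{-\infty}^te^{\sigma t'}y_-\,(F*a_{lead}).$$

The last step uses Eq. (8) and $y_+y_-\ge0$. So this weighted norm of $y_-$ is at most $C$ times that of $a_{lead}$. The Cauchy–Schwarz inequality in Eq. (8) now gives Eq. (9). ∎

In particular, the command and the acceleration of every car are bounded.

It is convenient to follow the wave along the platoon. With $h_i$ and $D_i$ the parameters of car $i$, let

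$$X_n(t)=x_n(t+h_1+\dots+h_n)+D_1+\dots+D_n-x_0(0)-v^*t,\tag{10a}$$

$$u_n=X_n',\qquad A_n=X_n'',\qquad J_n=X_n-X_{n-1}.\tag{10b}$$

Up to a time shift, $u_n=v_n-v^*$ and $A_n=a_n$. Let $e=x_{lead}-x-D-hv$ be the spacing error. With time measured in the shifted clock of the predecessor,

$$A(t)=a(t+h),\qquad J(t)=\int_0^h(h-t')a(t+t')\,dt'-e(t),\qquad k\dot e+\frac\alpha he=c+(\xi-kh)a.\tag{11}$$

Thus $A$, $J$ and $e$ are convolutions of $y$ with bounded, exponentially decaying kernels. The same is true of $J'$, apart from a term proportional to $c$. All these functions are therefore bounded, and so is each $u_n$. For $n\ge1$, $A_n$ is continuous.

**Lemma 2.** *Assume (S2), and let $y$ be bounded with $y_+y_-\ge0$. There are $\kappa,\eta>0$, depending only on the vehicle, such that for every positive integrable weight $\rho$ with $|\rho'|\le\eta\rho$,*

$$\int\rho\,(2JA+J'^2)\ge\kappa\int\rho\,(J^2+J'^2+A^2).\tag{12}$$

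*The left side is also at least $\kappa\int\rho c^2$.*

*Proof.* For complex amplitudes at $s=i\omega\ne0$, the shifted velocities of the car and its predecessor are $A/s$ and $A/s-sJ$. Hence $Q=2\operatorname{Re}(\bar AJ)+|sJ|^2$.

Let $\tilde J,\tilde J',\tilde A$ be the functions produced by the input $\tilde y=\sqrt\rho\,y\in L^2$. Since $\tilde y_+\tilde y_-\ge0$, Parseval's identity and Eq. (6) give

$$\int(2\tilde J\tilde A+\tilde J'^2)\ge\kappa_0\|\tilde y\|_2^2.$$

Now $|\sqrt{\rho(t)/\rho(t-t')}-1|\le e^{\eta|t'|/2}-1$. By Young's inequality, $\sqrt\rho J$, $\sqrt\rho J'$ and $\sqrt\rho A$ differ from $\tilde J$, $\tilde J'$ and $\tilde A$ by at most $C\eta\|\tilde y\|_2$ in $L^2$. For small $\eta$ the left side of Eq. (12) is therefore at least $\frac12\kappa_0\|\tilde y\|_2^2$. Finally, $\int\rho(J^2+J'^2+A^2+c^2)\le C\|\tilde y\|_2^2$. ∎

## 3. Examples

One might expect it to be enough to test throttle and brake separately. The secondary peak makes this false.

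**Proposition 1.** *Let a single response $g$ satisfy (S1) and $t_2^2>0$. Suppose that $|G(\omega)|<1$ for $\omega>0$, except at one $\omega_0$ where $|G|$ has a nondegenerate maximum equal to 1. Then there are responses $g_\pm$, arbitrarily close to $g$, each of which gives a stable car and a strictly string-stable linear platoon, but for which the sign rule is unstable. Specifically, if $v_0=v^*+\sin\omega_0t$ for $t>0$, then $\sup_t|v_n-v^*|$ grows at least exponentially in $n$.*

*Proof.* Let $q(\omega,\Lambda)$ be Eq. (5) with $c=1$ and $a=\Lambda$. Expanding about the response $\Lambda$ of $g$ gives

$$q(\omega,\Lambda+E)=q_0(\omega)+2\operatorname{Re}(\overline{W(\omega)}E)+\Gamma(\omega)|E|^2.\tag{13}$$

Here $W$ is bounded. The coefficient $\Gamma=[\omega^2\xi^2+\alpha(\alpha+2k)-2\xi\alpha/h]/|N|^2$ is bounded, and it is positive because $t_2^2>0$. On $\omega\ge0$, the function $q_0$ has a nondegenerate zero at $\omega_0$ and a positive lower bound away from that point.

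Also $W(\omega_0)\ne0$. Otherwise $q(\omega_0,\cdot)$ would be nonnegative, whereas it is negative at the value of $\Lambda$ that makes $a_{lead}=0$ in Eq. (4).

Let

$$E_0=\frac{p_0(s)}{(1+s)^2},\qquad E_1=(1-e^{-\pi s/\omega_0})\frac{p_1(s)}{(1+s)^4}.$$

Choose the real linear polynomial $p_0$ so that $E_0(i\omega_0)=W(\omega_0)$. Choose the real cubic $p_1$ so that $E_1(i\omega)=iW(\omega)+O((\omega-\omega_0)^2)$. Set

$$\Lambda_\pm=\Lambda-\delta\varepsilon^2E_0\pm\varepsilon E_1.\tag{14}$$

Near $\omega_0$, Eq. (13) gives

$$q(\omega,\Lambda_\pm)\ge(C^{-1}-C\varepsilon)(\omega-\omega_0)^2+\varepsilon^2(C^{-1}-C\delta-C\varepsilon).$$

Fix a small $\delta>0$ and then take $\varepsilon$ small. Both responses are strictly string stable, and both cars are stable by Rouché's theorem. For the mean response $\Lambda_{av}=\Lambda-\delta\varepsilon^2E_0$, however, $q(\omega_0,\Lambda_{av})<0$. Thus $|G_{av}(\omega_0)|>1$.

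Under the sign rule, $a=\Lambda_{av}*c+\varepsilon E_1*|c|$. If $c$ is a sinusoid of frequency $\omega_0$, then $|c|$ has period $\pi/\omega_0$, so $E_1*|c|=0$. Such sinusoids are therefore exact solutions with gain $|G_{av}(\omega_0)|$. Since $T=O(\varepsilon)$, Lemma 1 applies to the difference between the actual motion and this solution. By induction, $a_n$ approaches a sinusoid of amplitude $\omega_0|G_{av}(\omega_0)|^n$ as $t\to\infty$. ∎

The hypothesis is met by $\alpha=2$, $h=k=1$, $\xi=0$ and $\Lambda=1/(1+s/2)$. In that case $|N|^2q_0=|\Lambda|^2(\omega^2/2-2)^2$.

The test of Sec. 2 nevertheless tolerates a large asymmetry. Take Davis's parameters $\alpha=2$, $h=k=1$, and

$$\Lambda_+=\frac1{1+0.5s},\qquad\Lambda_-=\frac{1.25}{1+0.25s}.\tag{15}$$

The brake is twice as fast as the throttle and 25% stronger. Put $z=1-\xi$, $w=\omega^2$ and $\theta=0.125+1.25z$. In the variables $\Lambda_\pm y_\pm$, the left side of Eq. (6) multiplied by $|N|^2$ has the entries

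$$\begin{aligned}
M_{++}&=0.25w^2+(1-4z+z^2)w+4z,\\
M_{--}&=0.04w^2+(2.04-3.6z+z^2)w+0.8+4z,\\
M_{+-}&=(0.0875-0.125z)w^2+(1.35-5.3z+z^2)w+i\omega[0.1+z-(0.475-0.55z)w].
\end{aligned}\tag{16}$$

The determinant is exactly

$$\begin{aligned}
&[0.01-(0.0875-0.125z)^2]w^4+(0.088125+0.7275z-1.5125z^2+0.25z^3)w^3\\
&+(0.5125+4.55z-14.45z^2+3z^3)w^2+(0.79+8.76z-30.6z^2+8z^3)w+4z(0.8+4z).
\end{aligned}\tag{17}$$

For $0<z\le0.25$, every coefficient of a power of $w$ in $M_{++}$ and in Eq. (17) is positive. As $\omega\to\infty$, the form in Eq. (6) tends to $|y_++y_-|^2-2\theta\operatorname{Re}(\bar y_+y_-)$, which is positive definite. So (S2) holds. Condition (S1) holds because $0.5s^3+(1+\xi)s^2+3s+2$ satisfies the Routh–Hurwitz criterion.

The test is thus passed for all $0.75\le\xi<1$. The upper end is sharp for arbitrary switching, since $\chi\equiv1$ is string unstable when $\xi>1$. For each such $\xi<1$ the test is still passed after a uniformly small change of $\Lambda_\pm$, such as the addition of short dead times.

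## 4. Peak velocity

**Theorem 1.** *Let the cars be taken, in any order, from finitely many types that satisfy (S1) and (S2). There is a constant $C$, depending only on the types, such that for arbitrary switching, every leader motion and every $n\ge1$,*

$$\sup_t\big(|v_n-v^*|+|a_n|+|e_n|\big)\le C\sup_t|v_0-v^*|.\tag{18}$$

The main step uses nothing about the vehicles except Eq. (12). Define

$$\rho_r(t)=\frac{e^{-|t|/r}}{2r},\qquad\langle f\rangle_r(t)=\left[\int\rho_r(t'-t)f(t')^2\,dt'\right]^{1/2}.\tag{19}$$

I use repeatedly that $\rho_r\le(r'/r)\rho_{r'}$ for $r\le r'$, and that $\langle f\rangle_r(t+t')\le e^{|t'|/2r}\langle f\rangle_r(t)$.

**Proposition 2.** *Let $X_0,\dots,X_n$ be any functions for which the $u_i$ are bounded and Lipschitz and the $J_i$ are bounded. Suppose Eq. (12) holds for $1\le i\le n$ and all weights allowed in Lemma 2. There are $\gamma\in(0,1)$ and $\ell_0$, depending only on $\kappa$ and $\eta$, such that for $\ell\ge\ell_0$,*

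$$|u_n(t)|\le C\langle u_0\rangle_{\ell\sqrt n}(t),\tag{20a}$$

$$|u_n(t+t')-u_n(t)|\le C\left(\frac{1+|t'|}{\sqrt n}\right)^{\gamma}e^{|t'|/(2\ell\sqrt n)}\langle u_0\rangle_{\ell\sqrt n}(t).\tag{20b}$$

*The constant $C$ depends only on $\kappa$, $\eta$ and $\ell$.*

The proof uses the Nash–Moser theorem in the following form. Let $U$ be a weak solution of $U_\tau=(\mathcal DU_\zeta)_\zeta$ on $(0,1)\times(-2,2)$, where $\mathcal D(\tau,\zeta)$ is measurable and $\kappa/2\le\mathcal D\le2/\kappa$. Then on $[\frac12,1)\times[-1,1]$,

$$|U(\tau,\zeta)-U(\tau',\zeta')|\le C\big(|\zeta-\zeta'|+|\tau-\tau'|^{1/2}\big)^{\gamma_0}\|U\|_2,$$

where $C$ and $\gamma_0\in(0,1)$ depend only on $\kappa$ (Nash, 1958; Moser, 1964).

*Proof.* Take $t=0$.

*Step 1: energy.* Since $u_{i-1}=u_i-J_i'$, for every constant $p$,

$$(u_{i-1}-p)^2-(u_i-p)^2+2[(u_i-p)J_i]'=2J_iA_i+J_i'^2.\tag{21}$$

Write $d_i=J_i^2+J_i'^2+A_i^2$. Integrate Eq. (21) against $\rho_r$ and use Eq. (12), together with

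$$\frac2r|u_i-p||J_i|\le\frac\kappa2J_i^2+\frac{2}{\kappa r^2}(u_i-p)^2.$$

For $r\ge1/\eta$ the result is

$$\left(1-\frac2{\kappa r^2}\right)\int\rho_r(u_i-p)^2+\frac\kappa2\int\rho_rd_i\le\int\rho_r(u_{i-1}-p)^2.$$

Iteration gives, for $r$ above some $r_1$ and $m\le j\le m+r^2$,

$$\int\rho_r(u_j-p)^2+\sum_{i=m+1}^j\int\rho_rd_i\le C\int\rho_r(u_m-p)^2.\tag{22}$$

*Step 2: decay of the variance.* For an integer $r$ with $r^2\le n$, let

$$V(r)=\min_p\int\rho_r(u_{n-r^2}-p)^2.$$

The minimizer $p_r$ is the weighted mean. I claim that there are an integer $K\ge3$ and a number $r_2$, depending only on $\kappa$ and $\eta$, such that

$$V(r/K)\le\tfrac14V(r)\tag{23}$$

whenever $r\ge r_2$ is a power of $K$ with $r^2\le n$.

Suppose that, for a given $K$, Eq. (23) fails along a sequence of platoons and radii $r\to\infty$. By Eq. (22), $V(r)\ne0$. Subtracting a common linear function from the $X_i$ and rescaling, I may assume that $p_r=0$ and $V(r)=1$. For $0<\tau\le1$ define

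$$U^r(\tau,\zeta)=u_i(r\zeta),\qquad\mathcal J^r(\tau,\zeta)=rJ_i(r\zeta),\qquad i=n-r^2+\lceil r^2\tau\rceil.$$

Eq. (22) gives

$$\sup_\tau\int\rho_1(U^r)^2\,d\zeta+\iint\rho_1\big[(U^r_\zeta)^2+(\mathcal J^r)^2\big]\,d\zeta\,d\tau\le C.$$

From one car to the next, $U^r$ changes by $r^{-2}\mathcal J^r_\zeta$. A fixed mollification of $U^r$ in $\zeta$ therefore changes locally by $O((|\tau-\tau'|+r^{-2})^{1/2})$ between $\tau$ and $\tau'$. The bound on $U^r_\zeta$ makes the mollification error uniformly small in local $L^2$.

By the Arzelà–Ascoli theorem, a subsequence has $U^r\to U$ strongly in $L^2$ on bounded subsets of $(0,1)\times\mathbb R$. Along a further subsequence, $U^r_\zeta\to U_\zeta$ and $\mathcal J^r\to\mathcal J$ weakly. The limit satisfies $U_\tau=\mathcal J_\zeta$.

To identify $\mathcal J$, let $\varphi(\tau,\zeta)\ge0$ be smooth with compact support in $(0,1)\times\mathbb R$. For fixed $\delta>0$ and large $r$, the weight $\varphi(\tau,t/r)+\delta\rho_1(t/r)$ is allowed in Eq. (12). Multiply Eq. (21), with $p=0$, by $\varphi(\tau_i,t/r)/r$, where $\tau_i=(i-n+r^2)/r^2$. Integrate over $t$ and sum over $i$. By Eqs. (12) and (22), the right side is at least

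$$\kappa\iint\varphi\big[(\mathcal J^r)^2+(U_\zeta^r)^2\big]-C\delta.$$

On the left, sum and integrate by parts. Strong convergence of $U^r$ and weak lower semicontinuity allow $r\to\infty$, followed by $\delta\to0$:

$$\iint(\varphi_\tau U^2-2\varphi_\zeta U\mathcal J)\ge\kappa\iint\varphi(\mathcal J^2+U_\zeta^2).\tag{24}$$

Locally $U\in L^2(H^1)$ and $U_\tau\in L^2(H^{-1})$, so the equation $U_\tau=\mathcal J_\zeta$ may be tested with $\varphi U$. This shows that the left side of Eq. (24) equals $2\iint\varphi\mathcal JU_\zeta$. Hence

$$2\mathcal JU_\zeta\ge\kappa(\mathcal J^2+U_\zeta^2)\quad\text{almost everywhere}.$$

It follows that $\mathcal J=\mathcal DU_\zeta$ with $\kappa/2\le\mathcal D\le2/\kappa$. Thus the limit solves a scalar diffusion equation, whatever the switching.

Apply the Nash–Moser theorem and put $p=U(1-K^{-2},0)$, so that $|p|\le C$. For $|\zeta|\ge1$ we have $\rho_{1/K}\le Ke^{1-K}\rho_1$. The average of $\int\rho_{1/K}(U^r-p)^2d\zeta$ over $1-2K^{-2}<\tau\le1-K^{-2}$ is therefore at most

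$$C(K^{-2\gamma_0}+Ke^{-K})+o(1),$$

with $C$ independent of $K$. Some car in this window satisfies the same bound. Eq. (22), with radius $r/K$, carries the bound to car $n-(r/K)^2$ with a larger $C$. If $K$ was chosen large enough, this gives $V(r/K)<1/4$, a contradiction. Eq. (23) is proved.

*Step 3: iteration.* Let $r_0\ge\max(r_1,r_2)$ be a power of $K$. Put $\ell_0=r_0$ and define $\gamma$ by $K^\gamma=2$.

If $n<r_0^2$, Eq. (20a) follows from Eq. (22) and the inequality $f(0)^2\le C\int_{-1}^1(f^2+f'^2)$. Eq. (20b) then follows by applying Eq. (20a) at both points.

Otherwise, let $\bar r$ be the largest power of $K$ with $\bar r^2\le n$. For powers $r$ with $r_0<r\le\bar r$, Eq. (22) gives $|p_{r/K}-p_r|^2\le CV(r)$. It also gives $|u_n(0)-p_{r_0}|^2\le CV(r_0)$. Summing these differences with the help of Eq. (23) yields

$$|u_n(0)-p|^2\le C\int\rho_r(u_{n-r^2}-p)^2\tag{25}$$

for every $p$ and every power $r\in[r_0,\bar r]$.

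Take $r=\bar r$ and $p=0$. By Eq. (22) with radius $\ell\sqrt n$, the right side is at most $CI^2$, where $I=\langle u_0\rangle_{\ell\sqrt n}(0)$. This proves Eq. (20a). Together with Eq. (23), it also gives $V(r)\le C(r/\bar r)^{2\gamma}I^2$.

If $|t'|\le\bar r$, take the smallest power $r\ge\max(r_0,|t'|)$. Apply Eq. (25) with $p=p_r$ at the times $0$ and $t'$, where the two weights are comparable. This proves Eq. (20b). If $|t'|>\bar r$, use Eq. (20a) at both points. ∎

*Proof of Theorem 1.* Lemma 2 holds with common constants for all types, so Eq. (20a) bounds the velocities. For large $\ell$, Eq. (11), the last assertion of Lemma 2 and Eq. (22) give

$$|A_n|+|J_n|+|e_n|\le C\langle c_n\rangle_\ell\le C\langle u_{n-1}\rangle_\ell.\tag{26}$$

This bounds the remaining terms. ∎

## 5. Peak acceleration

From here on the cars obey the sign rule. For identical cars the limit equation is Barenblatt's equation, with car number as the evolution variable:

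$$\frac{\partial\mathcal X}{\partial n}=H(\mathcal X_{tt}),\qquad H(q)=t_+^2\max(q,0)+t_-^2\min(q,0).\tag{27}$$

I use the following known facts (Peng, 2019; Wang, 1992). For initial data with Lipschitz constant $M$ there is a unique viscosity solution of linear growth, and the comparison principle holds. The solution differs from its initial data by at most $CM\sqrt n$. Since $H$ is convex or concave, the solution is classical for $n>0$ and obeys interior $C^{2,\gamma}$ estimates. By scaling, $|\mathcal X_{tt}|\le CMn^{-1/2}$, and the parabolic $\gamma$-Hölder seminorm of $\mathcal X_{tt}$ on $[n/2,n]\times\mathbb R$ is at most $CMn^{-(1+\gamma)/2}$. Here $\gamma$ is decreased if necessary.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and the sign rule, and let $M=\sup|v_0-v^*|$. Then*

$$\sup_t|a_n|\le C\min\left(\sup_t|a_0|,\ \frac M{\sqrt n}\right).\tag{28}$$

*If the cars are identical and $\mathcal X$ solves Eq. (27) with $\mathcal X(0,\cdot)=X_0$, then*

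$$\sup_t\Big(|u_n-\mathcal X_t(n,\cdot)|+\sqrt n\,|A_n-\mathcal X_{tt}(n,\cdot)|\Big)\le CMn^{-\gamma^2/8}.\tag{29}$$

*The constants do not depend on the leader's motion.*

*Proof.* The sign rule is time invariant, and differences of its solutions satisfy $y_+y_-\ge0$. Lemma 2 and Proposition 2 therefore apply to $[X_i(t+\delta)-X_i(t)]/\delta$. Letting $\delta\to0$ shows that Eqs. (20) hold with $A$ in place of $u$, starting from any car. This gives the first bound in Eq. (28).

Let $0\le m<n$, $j=n-m$ and $r=\ell\sqrt j$. If $j\ge2$, Eq. (22) supplies a car $i$ with $m<i\le m+j/2$ and

$$\langle A_i\rangle_r(t)\le Cj^{-1/2}\langle u_m\rangle_r(t).$$

Applying Eqs. (20) to $A$ from that car gives

$$|A_n(t)|\le Cj^{-1/2}\langle u_m\rangle_r(t),\tag{30a}$$

$$|A_n(t+t')-A_n(t)|\le Cj^{-(1+\gamma)/2}(1+|t'|)^\gamma e^{|t'|/r}\langle u_m\rangle_r(t).\tag{30b}$$

For $j=1$ these follow from Eq. (26). Taking $m=0$ completes Eq. (28).

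Now let the cars be identical. For a constant $a_{lead}=\bar a$, Eq. (8) has the constant solution $c=\bar a/K_\pm$, where the sign is that of $\bar a$. Eq. (11) then gives $A=\bar a$ and $J=H(\bar a)$. Compare car $n$ with this solution, taking $\bar a=A_{n-1}(t)$. By Lemma 1 and Eq. (11), for some $\sigma_1>0$,

$$|J_n(t)-H(\bar a)|^2+|A_n(t)-\bar a|^2\le C\int e^{-\sigma_1|t'|}[A_{n-1}(t+t')-\bar a]^2\,dt'.$$

Fix $\ell>4/\sigma_1$. Use Eq. (30b) for car $n-1$ if $j\ge2$, and Eq. (26) if $j=1$. The result is

$$X_n-X_{n-1}=H(X_n'')+R_n,\qquad|R_n(t)|\le Cj^{-(1+\gamma)/2}\langle u_m\rangle_r(t).\tag{31}$$

Eq. (31) has a *comparison property*. Suppose that $Z_n\in C^2$, that $X_n-Z_n$ is bounded, and that

$$X_{n-1}\le Z_{n-1},\qquad Z_n-Z_{n-1}-H(Z_n'')\ge R_n.$$

Then $X_n-Z_n\le H(X_n'')-H(Z_n'')$. A bounded $C^2$ function approaches its supremum along points at which the upper limit of its second derivative is nonpositive. Since $H$ is increasing and Lipschitz, $X_n\le Z_n$. The same holds with all inequalities reversed. By adding constants to $Z_n$, the sup distance between two approximate solutions grows by at most the sum of their errors.

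Take $m=0$. Both $X_n$ and $\mathcal X(n,\cdot)$ satisfy the recursion with errors $O(Mn^{-(1+\gamma)/2})$. Their difference $Y$ is therefore $O(Mn^{(1-\gamma)/2})$. For any $\lambda>0$, Taylor's formula gives

$$|Y''(t)|\le\frac4{\lambda^2}\max|Y|+\max|Y''-Y''(t)|,\qquad|Y'(t)|\le\frac1\lambda\max|Y|+\lambda\max|Y''|,\tag{32}$$

with maxima over $[t-\lambda,t+\lambda]$. In the first inequality take $\lambda=n^{1/2-\gamma/8}$, and use Eq. (30b) and the Hölder bound for $\mathcal X_{tt}$. In the second take $\lambda=\sqrt n$. This proves Eq. (29). ∎

## 6. Anomalous decay

Eq. (27) has a positive self-similar solution $n^{-\nu}\Phi(t/\sqrt n)$, where

$$H(\Phi'')+\tfrac12\zeta\Phi'+\nu\Phi=0.\tag{33}$$

More precisely, there is exactly one $\nu>0$ for which Eq. (33) has a positive solution with Gaussian decay, and that solution is unique up to a factor (Kamin et al., 1991; Armstrong and Trokhimtchouk, 2010). By the interior estimates, $\Phi'$ and $\Phi''$ also have Gaussian decay.

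Call this pair $(\nu_+,\Phi_+)$, and let $(\nu_-,\Phi_-)$ be the pair obtained by exchanging $t_+$ and $t_-$. The exponents depend only on $t_-/t_+$. Integrating Eq. (33) gives

$$\left(\nu_+-\tfrac12\right)\int\Phi_+=(t_-^2-t_+^2)\int\max(\Phi_+'',0).\tag{34}$$

If $K_+=K_-$, both exponents equal $1/2$. Otherwise they lie strictly on opposite sides of $1/2$.

**Theorem 3.** *Let identical cars satisfy (S1), (S2) and the sign rule. Suppose that $X_0(t)=\Delta v\,t+L$ for all large $t$. The following limits hold uniformly in $\zeta$ as $n\to\infty$.*

*(a) If $\Delta v\ne0$, then, with $\pm$ the sign of $\Delta v$,*

$$\sqrt n\,A_n(\zeta\sqrt n)\to\frac{\Delta v}{2t_\pm\sqrt\pi}\,e^{-\zeta^2/4t_\pm^2}.\tag{35}$$

*(b) If $\Delta v=0$ and $L\ne0$, then*

$$\sqrt n\,u_n(\zeta\sqrt n)\to\psi(\zeta)=\frac{L\,e^{-\zeta^2/4t_*^2}}{\sqrt\pi\,(t_++t_-)},\qquad nA_n(\zeta\sqrt n)\to\psi'(\zeta).\tag{36}$$

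*Here $t_*=t_+$ where $L\zeta<0$, and $t_*=t_-$ elsewhere.*

*(c) Let $X_0(t)=\pm f(t/T_a)$, where $f\ge0$ is a nonzero $C^2$ function with compact support in $[0,\infty)$. For every sufficiently large fixed $T_a$ there is a $\lambda_*>0$ such that*

$$n^{\nu_\pm+l/2}X_n^{(l)}(\zeta\sqrt n)\to\pm\lambda_*\Phi_\pm^{(l)}(\zeta),\qquad l=0,1,2.\tag{37}$$

*In particular, the peak acceleration is asymptotic to a positive constant times $n^{-1-\nu_\pm}$.*

*Proof of (a).* The solution of the heat equation with diffusivity $t_\pm^2$ and initial data $\Delta v\max(t,0)$ has a second derivative of one sign. It therefore solves Eq. (27). By comparison, it differs from $\mathcal X$ by a bounded amount. The last step in the proof of Theorem 2 then gives Eq. (35). ∎

*Proof of (b).* Norms in this proof are sup norms. Let $B=\max_{1\le n\le n_1}\sqrt n\|u_n\|$. For $2\le n\le n_1$, Eqs. (30a) and (31) with $m=\lfloor n/2\rfloor$ give

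$$\|A_n\|\le CB/n,\qquad\|R_n\|\le CBn^{-1-\gamma/2}.$$

Comparison with zero gives $\|X_n\|\le\|X_{n_0}\|+CBn_0^{-\gamma/2}$ for $2\le n_0\le n\le n_1$. Eq. (32) with $\lambda=\delta\sqrt n$ then yields

$$\sqrt n\|u_n\|\le\delta^{-1}\|X_{n_0}\|+C(\delta^{-1}n_0^{-\gamma/2}+\delta)B.$$

Choose $\delta$ small and then $n_0$ large, so that the last term is at most $B/2$. It follows that $B$ is bounded independently of $n_1$.

The function $Z_n(t)=\int_{-\infty}^{t/\sqrt n}\psi$ solves Eq. (27), and it satisfies the recursion in Eq. (31) with error $O(n^{-2})$. For any fixed $n_0$, Lemma 1 shows that $X_{n_0}$ tends to $0$ at $-\infty$ and to $L$ at $+\infty$. So for every $\varepsilon>0$, $X_{n_0}$ lies between two translates of $Z_{n_0}$, up to an error $\varepsilon$.

By comparison this remains true for all later $n$, with error $\varepsilon+Cn_0^{-\gamma/2}$. The fixed translations become negligible as $n\to\infty$. Since $\varepsilon$ and $n_0$ are arbitrary, $\|X_n-Z_n\|\to0$. Eqs. (30b) and (32) give the convergence of the two rescaled derivatives. ∎

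*Proof of (c).* Only Eqs. (20a), (30) and (31) are used. Replacing $X$ by $-X$ preserves them and exchanges $t_+$ and $t_-$. It is therefore enough to treat the upper sign, and I drop the subscript on $\nu$ and $\Phi$.

*Step 1: barriers.* Let $\Theta(\zeta)=(1+\zeta^2)^{-\nu-2}$. For real $m$ define

$$P_m(t)=m^{-\nu}\Phi(t/\sqrt m),\qquad W_m(t)=m^{-\nu}\Theta(t/\sqrt m).$$

With $\zeta=t/\sqrt m$, differentiation gives

$$\partial_mW_m=\frac{W_m}m\left(2-\frac{\nu+2}{1+\zeta^2}\right),\qquad|W_m''|\le\frac{CW_m}{m(1+\zeta^2)},\qquad|\partial_m^2W_m|+|\partial_m^2P_m|\le\frac{CW_m}{m^2}.$$

Since $\Phi$ is positive on compact sets, there is a $C_1$ such that for large $m$,

$$W_m-W_{m-1}-\max(t_+^2,t_-^2)\,|W_m''|\ge\frac{W_{m-1}-C_1P_{m-1}}m,\tag{38a}$$

$$S_m:=|P_m-P_{m-1}-H(P_m'')|\le Cm^{-2}W_{m-1}.\tag{38b}$$

From now on $m=n+n_0$, with $n_0$ large. Suppose that, for some constant $\bar\lambda$ and some sequence $\varepsilon_n\ge0$,

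$$|R_n|+\bar\lambda S_m\le\varepsilon_nW_{m-1}.\tag{39}$$

Define

$$Z_n^\pm=\lambda_n^\pm P_m\pm\mu_nW_m,\qquad\mu_n-\mu_{n-1}+\frac{\mu_n}m=\varepsilon_n,\qquad\lambda_n^\pm-\lambda_{n-1}^\pm=\pm\frac{C_1\mu_n}m,\tag{40}$$

with a nonnegative starting value of $\mu$. The function $H$ is Lipschitz and positively homogeneous. So, as long as $0\le\lambda_n^\pm\le\bar\lambda$, Eqs. (38)–(40) give

$$\pm\big[Z_n^\pm-Z_{n-1}^\pm-H(Z_n^{\pm\prime\prime})\big]\ge\varepsilon_nW_{m-1}-\bar\lambda S_m\ge|R_n|.$$

Each of the inequalities $X_n\le Z_n^+$ and $X_n\ge Z_n^-$ therefore passes from one car to the next.

Summing the recursion for $\mu_n$ shows that $\mu_n$ and $\sum\mu_n/m$ are both at most $\mu_{start}+\sum\varepsilon_n$. The total change of $\lambda_n^\pm$ is at most $C_1$ times this quantity. If $\sum\varepsilon_n<\infty$, then $\mu_n$ converges, and its limit is zero because $\sum\mu_n/m<\infty$.

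*Step 2: bounds for all $n$.* Let $\mu_0=1/(4C_1)$, and choose $\zeta_1$ so that $\Phi\le\mu_0\Theta$ for $|\zeta|\ge\zeta_1$. Move the origin of time to a point where $X_0>0$, and put $n_0=(\delta T_a)^2$. For small fixed $\delta$, the function $X_0(\zeta\sqrt{n_0})$ is positive on $[-\zeta_1,\zeta_1]$.

Multiplying the whole motion by a positive constant, I can arrange that $X_0(t)=n_0^{-\nu}f_1(t/\sqrt{n_0})$, where $f_1$ is independent of $T_a$ and

$$\Phi-\mu_0\Theta\le f_1\le\lambda_0\Phi$$

for some $\lambda_0$. Start Eq. (40) with $\lambda_0^-=1$, $\lambda_0^+=\lambda_0$ and $\mu_0$, and take $\bar\lambda=\lambda_0+2$. Constants may now depend on $f_1$, but not on $n_0$.

I show by induction that, for a suitable $B\ge1$ and all large $n_0$,

$$Z_n^-\le X_n\le Z_n^+,\qquad|u_n|\le Bm^{-1/2}W_m.\tag{41}$$

This holds at $n=0$ if $B$ is large. Assume it for all earlier cars. Because $\Theta$ is a polynomial weight, $\langle W_{m'}\rangle_r\le CW_m$ whenever $m/2\le m'\le m$ and $r\le\ell\sqrt m$. Eqs. (30a) and (31), started from car $\lfloor n/2\rfloor$, give

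$$|A_n|\le CB(nm)^{-1/2}W_m,\qquad|R_n|\le CBn^{-(1+\gamma)/2}m^{-1/2}W_m.\tag{42}$$

Thus Eq. (39) holds with

$$\varepsilon_n=CBn^{-(1+\gamma)/2}m^{-1/2}+Cm^{-2},\qquad\sum_{n\ge1}\varepsilon_n\le CBn_0^{-\gamma/2}.$$

For given $B$, take $n_0$ so large that this sum is at most $\mu_0$. Then $\lambda_n^-\ge\frac12$, $\lambda_n^+\le\lambda_0+\frac12$ and $\mu_n\le2\mu_0$. Step 1 gives the first part of Eq. (41). In particular $|X_n|\le CW_m$, with $C$ independent of $B$.

If $n\le n_0$, Eq. (20a) gives $|u_n|\le Cm^{-1/2}W_m$. If $n>n_0$, Eqs. (42) and (32), with $\lambda=\sqrt{m/B}$, give $|u_n|\le C\sqrt B\,m^{-1/2}W_m$. Choosing $B$ large, and then $n_0$ large, closes the induction.

*Step 3: convergence.* Let $Y_n(\zeta)=m^\nu X_n(\zeta\sqrt m)$. Let $\lambda_*$ be the smallest number for which $\limsup_nY_n(\zeta)\le\lambda_*\Phi(\zeta)$ at every $\zeta$. By Step 2, $\frac12\le\lambda_*\le\lambda_0+\frac12$.

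Take any sequence $n_j\to\infty$, let $m_j=n_j+n_0$, and consider the functions

$$(\tau,\zeta)\mapsto m_j^\nu X_{\lfloor\tau m_j-n_0\rfloor}(\zeta\sqrt{m_j}),\qquad\tau>0.$$

By Eqs. (31), (41) and (42), a subsequence converges locally uniformly. By Eqs. (30b) and (32), its first two $\zeta$-derivatives also converge. Summing Eq. (31) shows that the limit $\mathcal Y$ is a classical solution of Eq. (27), and $\mathcal Y(\tau,\cdot)\le\lambda_*P_\tau$.

The difference of these two solutions satisfies a linear uniformly parabolic equation. By the strong maximum principle, either $\mathcal Y(1,\cdot)=\lambda_*\Phi$, or $\mathcal Y(1,\cdot)<\lambda_*\Phi$ everywhere.

In the second case there is a $\vartheta\in(0,\frac12)$ with $\mathcal Y(1,\cdot)\le(\lambda_*-\vartheta)\Phi$ on $[-\zeta_1,\zeta_1]$. Hence $\mathcal Y(1,\cdot)\le(\lambda_*-\vartheta)\Phi+\vartheta\mu_0\Theta$ everywhere. Eq. (41) controls the tails of $Y_{n_j}$, because $\mu_n\to0$ and $\Phi=o(\Theta)$. So for large $j$,

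$$Y_{n_j}\le(\lambda_*-\vartheta)\Phi+2\vartheta\mu_0\Theta.$$

Restarting the upper barrier at car $n_j$ gives

$$\lambda_*\le\lambda_*-\vartheta+C_1\Big(2\vartheta\mu_0+\sum_{n>n_j}\varepsilon_n\Big)=\lambda_*-\frac\vartheta2+o(1),$$

which is impossible.

Thus $Y_n\to\lambda_*\Phi$ locally, together with two derivatives. For $n\ge n_0$, the functions $Y_n$, $Y_n'$ and $Y_n''$ are bounded by $C\Theta$, so the convergence is uniform. The fixed shifts of $n$ and $t$ do not affect the limit. ∎

Part (a) agrees with the large-$n$ form of Davis's error function, with $t_2$ replaced by $t_\pm$. Part (b) has the linear decay rate but a skewed profile. In part (c) the rate itself changes.

The change can be large. Let $t_-^2/t_+^2=5+2\sqrt6$ and $z_\pm=\zeta/(\sqrt2\,t_\pm)$. Take

$$\Phi=(1-z_-^2)e^{-z_-^2/2}\quad\text{for }z_-^2\le3-\sqrt6,\qquad\Phi\propto(z_+^2-1)e^{-z_+^2/2}\quad\text{for }z_+^2\ge3+\sqrt6.$$

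The two regions meet at a common inflection point. Each piece solves Eq. (33) with $\nu=3/2$, so matching their values there also matches their slopes. Hence $\nu_+=3/2$.

For the vehicle of Eq. (15), $t_-^2/t_+^2=(1.2-\xi)/(1-\xi)$, and this ratio occurs at $\xi\approx0.978$. A leader that slowly gains ground and gives it back then produces peak accelerations of order $n^{-5/2}$. For the mirror-image maneuver they decay more slowly than $n^{-3/2}$. Either linear model predicts $n^{-3/2}$ for both.

## 7. Conclusions

For the constant-time-headway algorithm, separate linear tests of throttle and brake do not establish string stability. Conditions (S1) and (S2) do. They bound peak velocity, acceleration and spacing error independently of platoon length, under arbitrary switching and for mixtures of finitely many vehicle types. The reason is that the energy inequality forces the platoon to behave at large scales like a scalar diffusion, even when individual cars overshoot.

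For identical cars that pass the test and obey the sign rule, the asymptotic profiles and exponents depend on the two responses only through their static gains. Unequal gains preserve the error-function law for a net change of speed, but they change the decay exponent for slow one-signed excursions in position.

The frequency test is sufficient and is not claimed to be necessary. The constants come from a compactness argument and are not explicit. Actuator saturation is not included, and Theorem 3(c) is proved only for sufficiently slow maneuvers.
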